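# The Exact Limit of Proportionality up to a Fractional Good under Fractional Pareto Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

For a mixture of divisible and indivisible goods, Li, Li, Liu and Wu (2024) relaxed proportionality by an $\alpha$-fraction of one good (PROP$\alpha$), where $\alpha$ is the share of an agent's value that lies in indivisible goods. They proved that PROP$\alpha$ is achievable in polynomial time and, separately, that it is compatible with Pareto optimality (PO). We study how far the second result can be strengthened.

With $n$ additive agents and $k\ge1$ homogeneous divisible goods, the least nondecreasing fraction compatible with *fractional* Pareto optimality is exactly
$$\frac{\min\{n-1,\ \lceil n\alpha\rceil+k-2\}}{n}\qquad(0<\alpha\le 1).$$
Thus PROP$\alpha$ survives, with an optimal coefficient, for one divisible good, and it fails for two. We also show that finding a PROP$\alpha$ and PO allocation is NP-hard, already for two agents and two divisible goods. With many agents and divisible goods, hardness holds at every sufficiently small constant ratio, even for approximate PO.

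## 1 Introduction

An estate may contain both indivisible goods, such as paintings, and divisible goods, such as cash and land. Li et al. [2024] measured this mixture through each agent's *indivisibility ratio* $\alpha_i$, the part of her total value that comes from indivisible goods. An allocation is PROP$\alpha$ if every agent would reach her proportional share after adding an $\alpha_i$-fraction of one indivisible good that she lacks. The notion moves from exact proportionality at ratio $0$ to proportionality up to one good (PROP1) at ratio $1$.

With homogeneous divisible goods, both endpoints combine well with efficiency. At ratio $0$, a linear program gives a proportional and efficient allocation. At ratio $1$, one can compute in polynomial time a PROP1 allocation that is *fractionally Pareto optimal* (fPO), meaning that it is undominated even if all goods may be split [Barman and Krishnamurthy, 2019]. Such an allocation cannot be improved by a lottery, and prices certify its efficiency.

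Between the endpoints, Li et al. proved that every maximum Nash welfare allocation is PROP$\alpha$ and PO. This gives neither fPO nor an efficient algorithm. We show that neither can be had in general, the latter unless P = NP, and we determine exactly how much fairness fPO allows.

**Example.** Two agents share an indivisible good $o$ and two divisible goods $c_1,c_2$.

| | $o$ | $c_1$ | $c_2$ |
|---|---|---|---|
| Agent 1 | 1 | 100 | 99.9 |
| Agent 2 | 1 | 99.9 | 100 |

Each proportional share is $100.45$, and each ratio is below $0.005$. By symmetry, let agent 1 receive $o$. In an fPO allocation she must also receive all of $c_1$, since otherwise she could profitably trade a sliver of $o$ for some of it. Agent 2 therefore falls short by at least $0.45$ of a good, ninety times what PROP$\alpha$ permits.

### 1.1 Main Results

For $n\ge2$ and $k\ge1$, define $F_{n,k}(0)=0$ and
$$F_{n,k}(\alpha)=\frac{\min\{n-1,\ \lceil n\alpha\rceil+k-2\}}{n}\qquad(0<\alpha\le1).$$

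In Section 3, we prove that every instance with at most $k$ homogeneous divisible goods has an fPO allocation in which each agent $i$ is proportional up to an $F_{n,k}(\alpha_i)$-fraction of a good. We also construct instances showing that no nondecreasing function can do better at even one value of $\alpha$. The consequences are as follows.

- For $k=1$, PROP$\alpha$ is compatible with fPO, which strengthens the existence result of Li et al. in this case. For every $n\ge 2$ and $\varepsilon>0$, PROP$(1-\varepsilon)\alpha$ is not.
- Each further divisible good costs $1/n$, until the fraction reaches $(n-1)/n$. For $k\ge2$, no fraction of the form $g(n)\alpha$ is compatible with fPO.
- For $k\ge n$, and for an arbitrary heterogeneous cake, the optimal fraction is $(n-1)/n$ at every positive ratio. The dependence on $\alpha$ disappears.

In Section 4, we return to ordinary PO. A PROP$\alpha$ and PO allocation always exists, but finding one is NP-hard for $n=k=2$. When $n$ and $k$ are part of the input, it is NP-hard at every sufficiently small rational constant ratio, even with constant slack in both fairness and efficiency. For $k=1$, the problem is not NP-hard unless NP = coNP.

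Section 5 gives a corresponding lower bound for envy-freeness.

### 1.2 Related Work

The closest work is Li et al. [2024]. They showed that their analysis of maximum Nash welfare is tight for that rule. For unrestricted allocations, their lower bound on the coefficient of $\alpha$ is $(n-1)/n$.

Bei et al. [2021] introduced the mixed goods model and the notion of envy-freeness for mixed goods (EFM), and showed that EFM conflicts with efficiency. One of their examples also has two agents, one indivisible good and two divisible goods. Kawase et al. [2023] proved that maximizing Nash welfare for mixed goods is NP-hard even with binary utilities. Our hardness applies to every rule that returns a PROP$\alpha$ and PO allocation.

For indivisible goods, PROP1 and fPO were combined by Barman and Krishnamurthy [2019] and Aziz et al. [2020]. Our existence proof uses the price-based envy comparisons and price adjustments of Barman et al. [2018] and Garg and Murhekar [2024]. Its new ingredient is a bound on the *number* of agents who spend more than the minimum.

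## 2 Preliminaries

There are $n\ge2$ agents $N$, a finite set $M$ of indivisible goods, and a set $C$ of at most $k$ homogeneous divisible goods. This covers any cake with $k$ segments on which all densities are constant.

An *allocation* distributes all goods and gives agent $i$ a bundle $A_i=M_i\cup C_i$, where $M_i\subseteq M$ and $C_i$ consists of shares of divisible goods. Utilities $u_i$ are nonnegative, additive and linear in shares. We normalize $u_i(M\cup C)=1$, so the indivisibility ratio is $\alpha_i=u_i(M)$. All notions below are scale invariant, and our examples use unnormalized values $v_i$.

Let $w_i=\max_{o\in M\setminus M_i}u_i(o)$. A maximum over the empty set is $0$.

**Definition 2.1 (PROP$f(\alpha)$ & EF$f(\alpha)$; Li et al., 2024).** Given $f:[0,1]\to\mathbb R_{\ge0}$, an allocation is

- *PROP$f(\alpha)$* if $u_i(A_i)+f(\alpha_i)w_i\ge1/n$ for all $i$;
- *EF$f(\alpha)$* if $u_i(A_i)\ge u_i(A_j)-f(\alpha_i)\max_{o\in M_j}u_i(o)$ for all $i,j$.

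We write PROP$\alpha$ and EF$\alpha$ when $f$ is the identity, and PROP$\varphi$ and EF$\varphi$ when $f$ is a constant $\varphi$.

**Definition 2.2 (PO, fPO & $\eta$-PO).** An allocation is *PO* if no allocation is weakly better for all agents and strictly better for one. It is *fPO* if this remains true when the competing allocation may split the goods in $M$. For $\eta\ge0$, it is *$\eta$-PO* if no allocation gives every agent more than $1+\eta$ times her utility.

Thus fPO implies PO, which implies $\eta$-PO. We use a standard consequence of linear programming duality (see Sandomirskiy and Segal-Halevi [2022]).

**Fact 2.3.** An allocation is fPO if and only if there are weights $\lambda_i>0$ such that every good $g$ is held only by agents maximizing $\lambda_iu_i(g)$.

Our lower bounds for proportionality use the following instances.

**Definition 2.4 (Ownership instance).** Each good $g$ has a size $s(g)>0$ and a set of *owners*. For a parameter $\theta\in(0,1)$, owners value $g$ at $s(g)$ and all other agents value it at $(1-\theta)s(g)$. We write the total size as $nU$.

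Ownership determines values only, and does not restrict the allocation. Every agent's proportional share is at least $(1-\theta)U$.

## 3 Compatibility of PROP$f(\alpha)$ and fPO

We first prove the following guarantee and then show that it is exact.

**Theorem 3.1.** Every instance with at most $k\ge 1$ homogeneous divisible goods has an allocation that is fPO and PROP$F_{n,k}(\alpha)$.

### 3.1 The Construction

Given a positive vector $\beta$, define prices $p(g)=\max_i u_i(g)/\beta_i$ and extend them linearly to bundles. Agent $i$ *demands* $g$ if she attains this maximum. If she holds only goods that she demands, she *spends* $p(A_i)=u_i(A_i)/\beta_i$.

A *witness* for $\beta$ is an allocation in which every agent holds only goods that she demands and spends at least $1$. An agent is *cakeless* if she holds no positive share of a divisible good.

**Lemma 3.2.** Consider $n\ge1$ agents and at most $k$ divisible goods. Suppose that every good has positive value for some agent, and that every agent positively values a divisible good or at least $n$ indivisible goods. Then there are a vector $\beta$, a witness $\mathcal A$, a set $R$ of agents, and goods $o_j\in M_j$ for $j\in R$ such that:

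1. $p(A_j)=1$ for $j\notin R$, and $p(A_j\setminus\{o_j\})\le1$ for $j\in R$;
2. $|R|\le\min\{n-1,\ c+k-1\}$, where $c$ is the number of cakeless agents.

*Proof.* **Choosing the prices.** We first find some vector that has a witness. Cut each divisible good into $n$ equal pieces. Every agent now values at least $n$ objects positively, so the agents can be matched to distinct positively valued objects. Choose such a matching that maximizes the sum of the logarithms of the values.

Assignment duality gives numbers $y_i$ and $\pi_z\ge0$ with $y_i+\pi_z\ge\log u_i(z)$ whenever $u_i(z)>0$, and with equality on matched pairs. Under $\beta^0_i=e^{y_i}$, each agent demands her matched object $z$, whose price is $e^{\pi_z}\ge1$. Giving each remaining object to an agent who demands it produces a witness.

Consider all pairs $(\beta,\mathcal A)$ in which $\beta\ge\beta^0$ and $\mathcal A$ is a witness for $\beta$. This set is closed. It is also bounded, because $\beta_i\le u_i(A_i)\le1$. Fix a vector $\beta$ that maximizes $\sum_i\beta_i$ over the set. It has the following property.

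> **(P1)** In any witness for $\beta$, let $S$ be a nonempty set of agents who all spend more than $1$. Then some member of $S$ holds part of a good demanded by an agent outside $S$.

Suppose otherwise, and multiply $\beta_i$ by $1+\xi$ for all $i\in S$. For small $\xi>0$, members of $S$ still demand their goods, because no outsider attained the maximum on those goods. They also still spend at least $1$. Outsiders still demand their own goods, and their spending is unchanged. This contradicts the choice of $\beta$.

**Ordering the agents.** Choose a witness $\mathcal A^0$ for $\beta$ in which the set $T$ of agents spending exactly $1$ is as small as possible. Applying (P1) to the set of all agents shows that $T\ne\emptyset$.

Let $\varepsilon>0$ be small enough that all agents outside $T$ spend at least $1+\varepsilon$ in $\mathcal A^0$. Let $X_\varepsilon$ be the compact set of witnesses that agree with $\mathcal A^0$ on $T$ and in which all other agents spend at least $1+\varepsilon$.

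Start from $\mathcal A^0$ and *freeze* the agents of $T$ in any order. While some agent is unfrozen, do the following.

- By (P1), pick an unfrozen agent $j$ who holds part of a good $o_j$ demanded by a frozen agent.
- Consider the allocations in $X_\varepsilon$ that preserve all frozen bundles and give $j$ at least her current share of every good. Move to one that maximizes $p(A_j)$, and freeze $j$.

Order the agents by the time they were frozen. In the final allocation, each $j\notin T$ still holds part of $o_j$, which an earlier agent demands. Moreover:

> **(P2)** No $j\notin T$ can pass an indivisible good, or a positive share of a divisible good, to an earlier agent $i$ who demands it, and still spend at least $1+\varepsilon$.

If $i\in T$, such a transfer gives a witness in which only the agents of $T\setminus\{i\}$ spend exactly $1$. This contradicts the choice of $T$. If $i\notin T$, the resulting allocation lies in $X_\varepsilon$, preserves all bundles frozen before $i$, and strictly enlarges the bundle of $i$. This contradicts the maximization performed when $i$ was frozen.

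**Counting.** Let $R=\{j:p(A_j)>1+\varepsilon\}$. It is disjoint from $T$, so $|R|\le n-1$. For $j\in R$, (P2) forces $o_j$ to be indivisible and gives $p(A_j\setminus\{o_j\})<1+\varepsilon$.

By (P2) again, a member of $R$ who holds part of a divisible good must be the earliest agent demanding it. The same is trivially true of the first agent in the order, who is not in $R$. Each of these $|R|+1$ agents is therefore cakeless or the earliest demander of some divisible good. Hence $|R|+1\le c+k$.

Finally, let $\varepsilon\to0$ along a sequence on which the allocations converge and on which $R$, the goods $o_j$, the sets $M_j$ and the set of cakeless agents are constant. The limit is a witness satisfying statement 1. Cakeless agents remain cakeless in the limit, so statement 2 also holds. ∎

### 3.2 Analysis

It remains to bound the number of cakeless agents from the viewpoint of an agent who is below her share. This step adapts the argument of Li et al. that EFM implies PROP$\alpha$.

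*Proof of Theorem 3.1.* Ignore goods that nobody values. Let $N'$ be the set of agents who positively value a divisible good or at least $n$ indivisible goods. If $N'\neq\emptyset$, apply Lemma 3.2 to $N'$ and the goods valued by its members. Give every other good to an agent who values it most.

The allocation is fPO by Fact 2.3, with weights $1/\beta_i$ on $N'$ and one sufficiently small common weight outside $N'$.

An agent $i\notin N'$ has $\alpha_i=1$ and values at most $n-1$ goods. Thus $u_i(A_i)+(n-1)w_i\ge1$, which gives her the required fraction $F_{n,k}(1)=(n-1)/n$.

Now fix $i\in N'$ and write $u=u_i(A_i)$. We may assume $u<1/n$. Since $\beta_i\le u$, she values every bundle of price at most $1$ at no more than $u$. Summing over the bundles of $N'$ and using statement 1 gives $1\le nu+|R|\,w_i$, that is,
$$u+\frac{|R|}{n}\,w_i\ge\frac1n. \tag{1}$$
If $\alpha_i=1$, the bound $|R|\le n-1$ finishes the proof.

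Otherwise, let $h$ be the number of agents in $N'$ who are not cakeless. Each $C_j$ with $j\in N'$ has price at most $1$, so
$$0<1-\alpha_i\le hu<h/n.$$
The number of cakeless agents in $N'$ is therefore $c\le n-h<n\alpha_i$. Hence $\alpha_i>0$ and $c\le\lceil n\alpha_i\rceil-1$. Statement 2 now gives $|R|/n\le F_{n,k}(\alpha_i)$, and (1) completes the proof. ∎

### 3.3 Impossibility Result

Lemma 3.2 allows one overspending agent for each cakeless agent and for each divisible good after the first. The next construction forces all of these losses at once.

**Theorem 3.3.** Let $n\ge2$, $k\ge1$, $\alpha\in(0,1]$ and $\varepsilon>0$. There is an instance with at most $k$ homogeneous divisible goods, identical indivisible goods, positive utilities, and all ratios in $(\alpha-\varepsilon,\alpha)$, such that every fPO allocation has an agent $i$ with
$$u_i(A_i)+\bigl(F_{n,k}(\alpha)-\varepsilon\bigr)u_i(o)<\frac1n\qquad\text{for all }o\in M.$$

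*Proof.* Put $c=\lceil n\alpha\rceil-1$ and $r=\min\{n-1,c+k-1\}$. Then $c\le r<n$ and $F_{n,k}(\alpha)=r/n$. Choose $\rho$ with $\max\{c/n,\alpha-\varepsilon\}<\rho<\alpha$. For a large integer $L$, set
$$U=L+\frac rn,\qquad d=\left\lfloor\frac{(1-\rho)nU}{n-c}\right\rfloor,\qquad m=nU-(n-c)d.$$
The number $m$ is an integer, and $m/(nU)\to\rho$ as $L\to\infty$. Since $0<(1-\rho)n/(n-c)<1$, we have $1\le d\le L$ for large $L$.

Consider the following ownership instance, whose total size is $nU$.

| Goods | Size of each | Owners |
|---|---|---|
| $m$ indivisible goods | $1$ | all agents |
| one divisible good for each $j\in\{c+1,\dots,r\}$ | $d$ | agent $j$ |
| one further divisible good | $(n-r)d$ | agents $r+1,\dots,n$ |

It has $r-c+1\le k$ divisible goods. Each ratio lies between $m/(nU)$ and $m/((1-\theta)nU)$. Fix $L$ large and then $\theta$ small, so that all ratios lie in $(\alpha-\varepsilon,\alpha)$ and $\theta U<\varepsilon$.

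Every proportional share now exceeds $L+r/n-\varepsilon$. It therefore suffices to show that every fPO allocation gives some agent value at most $L$.

Take weights for the values $v_i$ from Fact 2.3, and let $S$ be the set of agents of maximum weight. Any good with an owner in $S$ is held only by owners in $S$.

- **Case 1: $S\ne N$.** Agents outside $S$ can receive only divisible goods whose owners all lie outside $S$. These goods have total size at most $d\,|N\setminus S|$. Some agent thus has value at most $d\le L$.
- **Case 2: $S=N$.** Every good goes to its owners, so the agents' values sum to $nL+r$. Agents $1,\dots,r$ hold only whole goods, and their values are integers. If one of these values is at most $L$, we are done. Otherwise, the remaining $n-r$ agents have total value at most $nL+r-r(L+1)=(n-r)L$, and one of them has value at most $L$. ∎

**Corollary 3.4.** Let $f$ be nondecreasing. Every instance with $n$ agents and at most $k$ homogeneous divisible goods has a PROP$f(\alpha)$ and fPO allocation if and only if $f\ge F_{n,k}$ on $[0,1]$.

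*Proof.* Sufficiency is Theorem 3.1. If $f(\alpha)<F_{n,k}(\alpha)$, apply Theorem 3.3 with $\varepsilon<F_{n,k}(\alpha)-f(\alpha)$. ∎

For $k=1$, we have $F_{n,1}(\alpha)\le\alpha$, and $F_{n,1}(\alpha)/\alpha\to1$ as $\alpha$ decreases to $1/n$. The coefficient $1$ in PROP$\alpha$ is thus optimal under fPO for every $n$. For $k\ge2$, we have $F_{n,k}(\alpha)\ge1/n$ for all $\alpha>0$, which excludes every function $g(n)\alpha$.

### 3.4 General Cakes

Taking $k=n$ in Theorem 3.3 shows that a heterogeneous cake requires the fraction $(n-1)/n$ at every positive ratio. We now match this bound for arbitrary integrable densities, allowing measurable pieces. The rounding is the one used for PROP1 by Aziz et al. [2024], followed by a union bound. The same constant appears in rounding for machine scheduling [Shchepin and Vakhania, 2005].

**Theorem 3.5.** For any cake, there is an fPO allocation that is PROP$\varphi$ with $\varphi=(n-1)/n$. For explicitly listed homogeneous divisible goods, it can be found in polynomial time.

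*Proof.* When all goods may be split, the set of utility vectors is compact and convex [Dubins and Spanier, 1961]. Take a fractional allocation that maximizes total utility subject to proportionality. It is undominated. Let $\mu_i\ge1/n$ be its utilities.

Keep its division of the cake. By the bihierarchy theorem of Budish et al. [2013], its division of $M$ is the mean of a lottery over integral assignments with the following property. For every agent and every $t$, the number of her $t$ most valuable indivisible goods that she receives is the floor or the ceiling of its mean. Every outcome is fPO, since improving an outcome would improve the mean.

Fix agent $i$. List $M$ as $o_1,\dots,o_m$ in her order of decreasing value, and put $u_i(o_{m+1})=0$. For two outcomes $\mathcal A$ and $\mathcal A'$, let $n_t$ and $n'_t$ count her goods among $o_1,\dots,o_t$. Then
$$u_i(A'_i)-u_i(A_i)=\sum_t(n'_t-n_t)\bigl(u_i(o_t)-u_i(o_{t+1})\bigr)\le w_i, \tag{2}$$
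where $w_i$ refers to $\mathcal A$. Indeed, $n'_t-n_t\le1$ for all $t$, and the first $t$ with $n'_t>n_t$, if there is one, has $o_t\notin M_i$.

Let $\mu_i+e$ be her largest utility over all outcomes, so $e\ge0$. Suppose that $\mathcal A$ violates her guarantee, and put $\Delta=\mu_i-u_i(A_i)$. By (2), $\Delta>\frac{n-1}{n}(\Delta+e)$, so $\Delta>(n-1)e$.

If such outcomes have probability $q>0$, taking expectations gives
$$0<-q(n-1)e+(1-q)e=(1-nq)e.$$
Thus $q<1/n$. By the union bound, some outcome satisfies all agents.

For homogeneous goods, the first step is a linear program. The lottery can be computed in polynomial time with polynomially many outcomes [Aziz et al., 2024], and we test each one. ∎

## 4 Computation of PROP$\alpha$ and PO Allocations

By Theorem 3.5, a PROP$\alpha$ and PO allocation can be found efficiently when all ratios are at least $1-1/n$. We show that small ratios are hard. Inputs are rational and encoded in binary.

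A fair and PO allocation always exists, so the reductions must extract information from *every* such allocation. The next lemma does so. Write $x^+=\max\{x,0\}$.

**Lemma 4.1.** Consider an ownership instance and a number $\delta>0$. Suppose that some allocation $\mathcal P$ gives every agent only goods that she owns, of total size $U$, of which at least $\delta$ is divisible. Let $\mathcal A$ be $\eta$-PO with $\eta\le\theta\delta/U$, and suppose that $v_i(A_i)\ge U-\delta$ for all $i$. If $y_i$ is the size of the part of $A_i$ that agent $i$ owns, then
$$\sum_i(U-y_i)^+\le3n\delta.$$

*Proof.* Let $Z$ be the total size held by non-owners in $\mathcal A$, so that $\sum_iv_i(A_i)=nU-\theta Z$. Define
$$t_i=(1+\eta)v_i(A_i),\qquad G=\sum_i(U-t_i)^+,\qquad H=\sum_i(t_i-U)^+.$$
Then $G\le n\delta$ and $G-H=nU-\sum_it_i\ge\theta(Z-n\delta)$. Consequently,
$$(1-\theta)G-H\ge\theta(Z-2n\delta).$$

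Starting from $\mathcal P$, collect divisible goods of size $(U-t_i)^+\le\delta$ from each agent $i$. The pool has size $G$, and every agent values it at a rate of at least $1-\theta$. If $Z>2n\delta$, then $(1-\theta)G>H$, so the pool suffices to raise every agent strictly above $t_i$. This contradicts $\eta$-PO.

Hence $Z\le2n\delta$. Each $U-y_i$ is at most $\delta$ plus the size that $i$ holds as a non-owner. Summing gives the bound $n\delta+Z\le3n\delta$. ∎

If all indivisible goods have size at most $s$, a PROP$\varphi$ allocation of an ownership instance satisfies
$$v_i(A_i)\ge U-\theta U-\varphi s. \tag{3}$$

### 4.1 Two Agents

**Theorem 4.2.** Finding a PROP$\alpha$ and PO allocation is NP-hard for two agents and two homogeneous divisible goods. The same holds for EF$\alpha$ and PO.

*Proof.* Take a PARTITION instance consisting of positive integers with sum $2B$. Create one indivisible good of each given size, owned by both agents. Each agent is also the sole owner of a divisible good of size $D=80B^2$. Then $U=B+D$. Set $\theta=1/(20U)$ and $\delta=1/10$.

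Both ratios are at most $2B/D$. By (3), any PROP$\alpha$ allocation has
$$v_i(A_i)\ge U-\frac1{20}-\frac{4B^2}{D}=U-\delta.$$

An equal partition, if one exists, supplies the allocation $\mathcal P$ of Lemma 4.1. Since $y_i\le s(M_i)+D$, every PROP$\alpha$ and PO allocation then has $B-s(M_i)\le6\delta<1$ for both agents. By integrality, $s(M_1)=s(M_2)=B$. Inspecting the allocation therefore decides PARTITION.

The second statement follows because EF$\alpha$ implies PROP$\alpha$. ∎

Thus, unless P = NP, the algorithms of Li et al. (their Theorems 3.1 and 4.1) cannot be given the efficiency guarantees of their existence results (their Theorems 3.2 and 5.1).

The second divisible good is needed for hardness unless NP = coNP. For $k=1$, Theorem 3.1 gives a PROP$\alpha$ and fPO allocation. Fix its indivisible bundles and the set of agents allowed to hold the divisible good. The PROP$\alpha$ constraints become linear, and all their solutions are fPO by Fact 2.3. A solution of polynomial bit length therefore always exists, and it can be verified by linear programming. NP-hardness of such a search problem implies NP = coNP [Megiddo and Papadimitriou, 1991].

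### 4.2 General Number of Agents

The ratios in Theorem 4.2 may be exponentially small. With more agents, hardness holds at constant ratios and survives approximation.

**Theorem 4.3.** There is a constant $\varphi_0>0$ such that the following holds for every rational $\alpha\in(0,\varphi_0]$. On instances with $n$ agents, $n$ homogeneous divisible goods, and all ratios equal to $\alpha$, it is NP-hard to find an allocation that is PROP$\varphi_0$ and $\eta$-PO, where $\eta=(\alpha\varphi_0)^2/2$. In particular, finding a PROP$\alpha$ and PO allocation is NP-hard.

*Proof.* An instance of three-dimensional matching consists of three disjoint sets of $q$ elements and a family of triples, each with one element from each set. Petrank [1994] proved that there are constants $b\ge 1$ and $\gamma\in(0,1)$ for which the following is NP-hard. Given an instance in which each element lies in at most $b$ triples, distinguish the case that $q$ disjoint triples exist from the case that at most $(1-\gamma)q$ do.

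We may take $\gamma$ rational and assume that the number $n$ of triples satisfies $q\le n\le bq$. Put
$$\delta=\frac{\gamma}{4b},\qquad \varphi_0=\frac\delta6,\qquad\theta=\frac{\alpha\delta}{12}.$$

Create one agent for each triple and the following goods. The indivisible goods follow the scheduling gadget of Lenstra et al. [1990].

| Goods | Size of each | Owners |
|---|---|---|
| one indivisible good per element | $1$ | the triples containing it |
| $n-q$ indivisible dummy goods | $3$ | all agents |
| one divisible good per agent | $D$ | that agent |

Every agent values $M$ at $V=3n-\theta(3q-3)$ and values $C$ at $D(n-\theta(n-1))$. Choosing
$$D=\frac{1-\alpha}{\alpha}\cdot\frac{V}{n-\theta(n-1)}$$
makes every ratio equal to $\alpha$. Since $\alpha,\theta\le1/2$, we have $D\ge3/2\ge\delta$ and $U=3+D\le6/\alpha$. It follows that $\theta U+3\varphi_0\le\delta$ and $\eta\le\theta\delta/U$.

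Suppose that $q$ disjoint triples exist. Give these agents their elements, give every other agent a dummy, and give everyone her own divisible good. This is an allocation $\mathcal P$ as in Lemma 4.1. By (3), the lemma applies to every PROP$\varphi_0$ and $\eta$-PO allocation.

In such an allocation, at least $q$ agents hold no dummy. Each of them who lacks one of her three elements has $U-y_i\ge1$. There are at most $3n\delta<\gamma q$ such agents. So more than $(1-\gamma)q$ agents hold all their elements, and their triples are disjoint. Counting the agents who hold all their elements therefore distinguishes the two cases. ∎

## 5 Connections to Envy-freeness

Li et al. showed that EF$n\alpha$ allocations always exist and asked whether they can be PO. We show that they cannot always be fPO when $k\ge2$.

**Theorem 5.1.** Let $n\ge2$ and $0\le\varphi<1$. Suppose that either $k=1$ and $\alpha>1/n$, or $k\ge2$ and $\alpha>0$. Then some instance with at most $k$ homogeneous divisible goods and all ratios at most $\alpha$ has no EF$\varphi$ and fPO allocation.

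*Proof.* Take a large integer $L$ and $\theta>0$ with $\theta nL<1-\varphi$. There are $(n-1)L$ units of a divisible good, called money. A unit is worth $1-\theta$ to agent 1 and $1$ to all others. Agents 1 and 2 value each indivisible good at $1$. Agents $3,\dots,n$ value only money.

- For $k=1$, there are $L+1$ indivisible goods.
- For $k\ge2$, there is one indivisible good and a second divisible good, worth $L$ to agent 1 and $(1-\theta)L$ to agent 2.

As $L\to\infty$, the largest ratio tends to $1/n$ in the first version and to $0$ in the second. Hence all ratios are at most $\alpha$ for large $L$.

Suppose that an allocation is EF$\varphi$ and fPO, with weights $\lambda$ for these values. Agents $3,\dots,n$ hold only money, and they tolerate no envy. So agent 2 holds at most $L$ units of money.

- **Case 1: agent 2 holds no indivisible good.** Then $\lambda_1\ge\lambda_2$, and agent 1 holds all goods other than money. Agent 2 has value at most $L$ and envies agent 1 by at least $1-\theta L>\varphi$.
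- **Case 2: agent 2 holds an indivisible good.** Then $\lambda_2\ge\lambda_1$, so agent 1 holds no money and has value at most $L$. She cannot envy agents $3,\dots,n$, who hold no indivisible goods. Her total value exceeds $nL+\varphi$, so she values $A_2$ above $L+\varphi$.

Both cases contradict EF$\varphi$. ∎

The fraction $1$ and the threshold $1/n$ are sharp. If all ratios are below $1$, the allocation of Theorem 3.1 is EF$\varphi$ with $\varphi=1$, by statement 1 of Lemma 3.2. If $k=1$ and all ratios are below $1/n$, that allocation is proportional. No agent is then cakeless, so $R=\emptyset$ and the allocation is exactly envy-free.

## 6 Conclusion

Under fractional Pareto optimality, the best relaxation of proportionality depends on both the indivisibility ratio and the number of divisible goods, and it equals $F_{n,k}$. Ordinary PO permits PROP$\alpha$ for any number of divisible goods, but finding such an allocation is NP-hard as soon as there are two.

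Two computational questions remain. Our proof of Theorem 3.1 does not give a polynomial-time algorithm, even for $k=1$. We also do not know the complexity of finding PROP$\alpha$ and PO allocations for ratios between $\varphi_0$ and $1-1/n$.
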